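# An Exact Echo State Criterion for One Oscillator, and Why Randomly Coupled Oscillators Have None in Closed Form

Claude

*Autonomous unpublished manuscript*

## Abstract

The Randomly Coupled Oscillators (RCO) model of Ceni et al. (2023) comes with sufficient conditions and necessary conditions for stability, separated by a wide gap. We study how far this gap can be closed when the Echo State Property (ESP) is required for all inputs. For one driven oscillator, and for triangular networks whose units all receive input, we give a necessary and sufficient criterion. It is an explicit list of trace inequalities indexed by rational rotations of the circle.

When the step size $\tau$ and the damping $\varepsilon$ satisfy $0<\tau\varepsilon<1$, no finite formula built from polynomials, exponentials and restricted analytic functions can replace this list. For networks of any size with an input matrix of full row rank, no such formula is correct even for almost all parameters. Finally, we construct oscillators whose unique most destabilising saturation pattern is aperiodic and has $2n$ blocks of length $n$. To our knowledge, these give the first pairs of $2\times2$ matrices whose fastest-growing stationary switching law is proved to be neither periodic nor a morphic image of a Sturmian one.

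## 1. Introduction

A reservoir is useful only if its state is eventually determined by its input. Since its recurrent weights are not trained, this has to be secured through the hyperparameters. For Echo State Networks (ESNs), several tractable sufficient conditions are available (Yildiz et al., 2012). Ceni et al. (2023) raised the same question for RCO, an untrained and heterogeneous version of the oscillatory network of Rusch & Mishra (2021). They found their sufficient conditions too restrictive for learning, and proposed necessary conditions as a practical guide. The analysis was continued by Ceni et al. (2024). Stölzle & Della Santina (2024) proved input-to-state stability for a continuous-time relative whose input enters outside the nonlinearity.

One could hope that sharper estimates would make the two sets of conditions meet, at least for a single oscillator. Exact answers exist for planar switched systems in continuous time (Margaliot & Langholz, 2003) and for an autonomous second-order tanh neuron (Bartha & Garab, 2014). We show that a driven RCO unit also has an exact answer, but in general not a finite one. Our contributions are the following.

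- In Theorem 4.1, we characterise the ESP of one driven oscillator for all hyperparameter values, including the critical ones. Corollary 4.2 extends this to triangular networks whose units all receive input.
- In Theorem 4.3, we prove that for every fixed $0<\tau\varepsilon<1$ the stability boundary of one oscillator is not a countable union of points and analytic arcs. For $\tau\varepsilon\ge1$ it is polygonal. The change occurs exactly at the damping for which RCO contains the Leaky-ESN.
- In Corollary 4.4, we deduce that for any number of oscillators, with an input matrix of full row rank, every closed-form test errs on a parameter set of positive measure.
- In Theorem 5.1, we realise a two-parameter family of codings of irrational rotations as unique worst-case saturation patterns.

## 2. Reservoir Computing and switched systems background

An RCO with $N$ units and step size $\tau>0$ is the system

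$$
\begin{aligned}
\mathbf y_{k+1}&=\mathbf y_k+\tau\mathbf z_{k+1},\\
\mathbf z_{k+1}&=\mathbf z_k+\tau\big(\tanh(\mathbf W\mathbf y_k+\mathbf V\mathbf u_{k+1}+\mathbf b)-\boldsymbol\gamma\odot\mathbf y_k-\boldsymbol\varepsilon\odot\mathbf z_k\big).
\end{aligned}\tag{1}
$$

**Definition 2.1.** System (1) has the ESP if, for each bounded set of initial states, there is a sequence $\delta_k\to0$ with the following property. Any two trajectories that start in the set and share an input sequence are within distance $\delta_k$ at time $k$.

*Remark 2.2.* This is the definition of Ceni et al. (2023), restricted to bounded sets of initial states because the state space of (1) is unbounded. Inputs are arbitrary. We make no claim about inputs confined to a prescribed range.

We write $r(A)$ for the spectral radius and $\|\cdot\|$ for the Euclidean norm. The *joint spectral radius* $\varrho$ of a finite set of matrices is the limit of the $n$-th root of the largest norm of a product of $n$ of them. We use three standard facts (see Jungers, 2009).

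- $\varrho$ is continuous in the matrices, and is unchanged on passing to their convex hull.
- $\varrho$ is the supremum of $r(\Pi)^{1/n}$ over all $n$ and all products $\Pi$ of length $n$ (Berger & Wang, 1992).
- If the matrices $A_i$ have no common nontrivial invariant subspace, there is a *Barabanov norm* $\nu$, satisfying $\max_i\nu(A_iv)=\varrho\,\nu(v)$ for all $v$. No norm satisfies this identity with another constant (Barabanov, 1988).

By a *closed-form* set we mean a set definable in the structure $\mathbb R_{\mathrm{an,exp}}$. Its description may use real constants, polynomial inequalities, $\exp$, analytic functions restricted to compact boxes, logical connectives and quantifiers over real variables. This covers conditions on norms, eigenvalues and singular values. It also covers the feasibility of matrix inequalities of fixed size, and the existence of polynomial Lyapunov functions of bounded degree. Every closed-form set is a finite union of analytic cells (van den Dries & Miller, 1994). In particular its boundary is nowhere dense, and in the plane this boundary is a finite union of points and analytic arcs.

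The closest earlier results concern other families of matrices. Kozyakin (1990; 2003) showed that stability of general matrix pairs is neither semialgebraic nor o-minimally definable. This does not imply the same for a given subfamily, such as the Jacobians of an oscillator. Bousch & Mairesse (2002), Kozyakin (2007) and Morris & Sidorov (2013) analysed nonnegative pairs whose fastest products follow Sturmian sequences. We borrow from Kozyakin (2007) the idea of turning a Barabanov norm into a discontinuous circle map. Our matrices may be elliptic, so no invariant cone is available, and monotonicity of the circle map comes instead from their rank-one difference.

## 3. From one oscillator to circle rotations

In this section we reduce the ESP of one unit to a question about two matrices, and identify the products that matter.

### 3.1. A single unit

Let $N=1$, $\mathbf W=w$ and $\mathbf V\ne0$. Put $m=1-\tau\varepsilon$ and $y_{-1}=y_0-\tau z_0$. Then (1) becomes

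$$
y_{k+1}=(1+m-\tau^2\gamma)y_k-my_{k-1}+\tau^2\tanh(wy_k+\mathbf V\mathbf u_{k+1}+\mathbf b).\tag{2}
$$

The difference $\Delta_k$ of two trajectories with the same input obeys

$$
\begin{pmatrix}\Delta_{k+1}\\ \Delta_k\end{pmatrix}=M_{s_k}\begin{pmatrix}\Delta_k\\ \Delta_{k-1}\end{pmatrix},\qquad
M_s=\begin{bmatrix}\kappa(s)&-m\\1&0\end{bmatrix},\qquad
\kappa(s)=1+m-\tau^2\gamma+\tau^2ws.\tag{3}
$$

Here $s_k\in(0,1]$ is a secant slope of $\tanh$. The Jacobians of (1) are also of the form $M_s$, up to a fixed change of coordinates. The value $s=1$ describes the linear regime, and $s=0$ the limit of full saturation.

### 3.2. Rotation words

**Definition 3.1.** For coprime integers $0\le p<q$ and an integer $0\le j\le q$, the *rotation word* $\omega=\omega_0\cdots\omega_{q-1}$ is given by

$$
\omega_k=1\ \text{ if }(kp\bmod q)<j,\qquad \omega_k=0\ \text{ otherwise}.
$$

We write $|\omega|=q$ and $M_\omega=M_{\omega_{q-1}}\cdots M_{\omega_0}$.

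There are at most $2n^3$ rotation words of length at most $n$. Up to cyclic shifts, the family is invariant under exchanging the two letters, so it makes sense over any two-letter alphabet.

### 3.3. Rotation words determine the growth rate

Let $0<m<1$ and $w\neq0$. Conjugation by $\operatorname{diag}(1,\sqrt m)$ turns $M_s$ into $\sqrt m\,A_{\kappa(s)/\sqrt m}$, where

$$
A_t=\begin{bmatrix}t&-1\\1&0\end{bmatrix}.
$$

Let $a<b$ be the numbers $\kappa(0)/\sqrt m$ and $\kappa(1)/\sqrt m$ in increasing order. Let $\varrho=\varrho(a,b)$ be the joint spectral radius of $\{A_a,A_b\}$. The worst-case growth factor of (3) is then $\sqrt m\,\varrho$.

**Proposition 3.2.** *For all real $a<b$ we have $\varrho>1$. For every $n\ge1$ there is a rotation word $\omega$ over $\{a,b\}$ with $|\omega|\le n$ and*

$$
r(A_\omega)\ge\varrho^{|\omega|}\big(1-C\varrho^{-2n}\big).\tag{4}
$$

*The constant $C$ is uniform on compact subsets of $\{a<b\}$.*

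The proof is given in Appendix A. For general finite sets of matrices, Morris (2010) obtained a superpolynomial rate by closing up nearly periodic extremal orbits. Here the rate is exponential, and only $O(n^3)$ explicit words are needed.

## 4. Stability analysis

We begin with the exact criterion.

**Theorem 4.1. Necessary and sufficient conditions.** *Let $N=1$, $\mathbf V\neq0$ and $\tau>0$. The RCO has the ESP if and only if*

$$
0<\tau\varepsilon<2,\qquad 0<\tau^2\gamma<4-2\tau\varepsilon,\tag{5}
$$

*and*

$$
|\operatorname{tr}M_\omega|\le1+m^{|\omega|}\quad\text{for every rotation word }\omega.\tag{6}
$$

*If $\tau\varepsilon\ge1$, then (6) can be replaced by $0\le\tau^2(\gamma-w)\le4-2\tau\varepsilon$. If (5) holds and (6) fails, then some periodic input has an unstable periodic response.*

**Corollary 4.2.** *Let $\mathbf W$ be triangular and let $\mathbf V$ have no zero row. The RCO has the ESP if and only if every triple $(\gamma_i,\varepsilon_i,W_{ii})$ satisfies (5) and (6).*

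Both statements are proved in Appendix B.

For comparison, the sufficient conditions in Proposition 4.2 of Ceni et al. (2023) are never met when $\tau\le1$. Their Jacobian bound is at least $|1-\tau^2\gamma_{\max}|+\tau\max(\gamma_{\max},0)$, which is then at least one. Taking $w=0$ above also shows that the condition $\tau^2\gamma_{\max}\le2$ of their Proposition 4.5 is not necessary.

As an example, take $\tau=1$, $\varepsilon=1/2$, $\gamma=3/10$ and $w=-6/5$. Every product of one or two Jacobians has spectral radius below one. However, $|\operatorname{tr}M_{100}|=6/5>9/8$, so an input of period three destroys the ESP.

Our main result is that the infinite list (6) has no finite substitute. This holds inside the parameter range allowed by Proposition 4.5 of Ceni et al. (2023).

**Theorem 4.3. No closed form.** *Let $N=1$ and $\mathbf V\ne0$, and fix $\tau>0$ and $\varepsilon$ with $0<\tau\varepsilon<1$. Let $\mathcal Q=\{(\gamma,w):0<\tau^2\gamma<2,\ w<0\}$, and let $\mathcal S\subset\mathcal Q$ be the set on which the ESP holds.*

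1. *The boundary of $\mathcal S$ in $\mathcal Q$ is not a countable union of points and real-analytic arcs. In particular, $\mathcal S$ is not a closed-form set.*
2. *For every $n$, there is a nonempty open subset of $\mathcal Q\setminus\mathcal S$ on which every product of at most $n$ Jacobians has spectral radius below one.*

The proof is given in Appendix C. It attaches to each oscillator a rotation number, which counts how often the fastest-growing perturbations change sign. This number takes a whole interval of values on the stability boundary, yet it is constant on every analytic arc of that boundary.

Since the parameters of an RCO are drawn at random, one might settle for a test that is correct with probability one. This is also impossible.

**Corollary 4.4.** *Fix $N\ge1$, $\tau>0$, a bias, and an input matrix of rank $N$. Let*

$$
\Omega=\{(\boldsymbol\gamma,\boldsymbol\varepsilon,\mathbf W):0<\tau\varepsilon_i<1,\ 0<\tau^2\gamma_i<2\text{ for all }i\}.
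$$

*Every closed-form subset of $\Omega$ differs from the set on which the ESP holds by a set of positive Lebesgue measure.*

The proof is given in Appendix D.

## 5. Worst-case saturation patterns

We now ask how an input should alternate between the linear and saturated regimes in order to slow forgetting as much as possible. Call the law of a stationary sequence $s_k\in\{0,1\}$ *maximising* if it maximises the Lyapunov exponent

$$
\lim_{n\to\infty}\tfrac1n\,\mathbb E\log\|M_{s_{n-1}}\cdots M_{s_0}\|.
$$

The *$(\alpha,\beta)$-coding* is the law of the sequence that has $s_k=1$ exactly when the fractional part $\{\theta+k\alpha\}$ is below $\beta$, with $\theta$ uniform on $[0,1)$. For irrational $\alpha$, the case $\beta=\alpha$ is the Sturmian one.

**Theorem 5.1.** *Let $\tau>0$, let $\alpha\in(0,1)$ be irrational, and let $\beta$ lie strictly between $\alpha$ and $1/2$. There is a single oscillator with $0<\tau\varepsilon<1$ that has the ESP, is critical in the sense that $\sqrt m\,\varrho=1$, and has the $(\alpha,\beta)$-coding as its unique maximising law.*

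The proof is given in Appendix E.

If $\alpha<\beta<1/2$ and $\beta\notin\mathbb Z+\alpha\mathbb Z$, the coding has exactly $2n$ blocks of length $n$ (Rote, 1994). Sturmian sequences and their morphic images have at most $n+O(1)$ such blocks (Cassaigne, 1997).

Kozyakin (2022) gave numerical evidence of non-Sturmian maximisers for pairs of $2\times2$ matrices, and Bochi & Laskawiec (2023) established periodic ones. Hare et al. (2013) obtained higher complexity in higher dimensions. Laskawiec (2024) notes that the published $2\times2$ pairs without a periodic maximiser all lie in a region governed by Sturmian measures, and asks which measures can be maximising. Theorem 5.1 supplies a new two-parameter family.

## 6. Conclusion and future works

For one driven oscillator, the gap between necessary and sufficient conditions for the ESP can be closed completely. When $0<\tau\varepsilon<1$, closing it takes infinitely many inequalities, and no closed-form refinement of the existing conditions can be exact. Finite tests can nevertheless be very accurate. By (4), an oscillator with $w\neq0$ that passes (6) up to length $n$ has growth factor at most $1+O(m^n)$, locally uniformly in its parameters.

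We do not have an explicit criterion for dense coupling matrices, nor for inputs of prescribed amplitude. It also remains open which pairs $(\alpha,\beta)$ occur beyond those of Theorem 5.1.

## A. Proof of Proposition 3.2

Throughout the appendices we write $a=c-d$ and $b=c+d$.

### A.1. Barabanov norms

A line invariant under $A_a$ and $A_b$ is invariant under their difference, so it is a coordinate axis. Neither axis is invariant. Hence a Barabanov norm $\nu$ exists. By convexity, $\nu(A_tv)\le\varrho\,\nu(v)$ for all $t\in[a,b]$.

Since the determinants equal one, $\varrho\ge1$. If $\varrho=1$, both matrices map the unit ball of $\nu$ into itself, and hence onto itself because they preserve area. The nontrivial shear $A_aA_b^{-1}$ would then preserve the ball, which is impossible. Thus $\varrho>1$.

We will use the following *compactness principle*. Normalise Barabanov norms by $\max_{\|v\|=1}\nu(v)=1$, and let $(a_n,b_n)\to(a,b)$. By the Arzelà–Ascoli theorem, a subsequence of the norms converges locally uniformly to a nonzero seminorm. This seminorm satisfies the Barabanov identity with some constant that is at least one, so its kernel is invariant. If $a<b$, it is therefore a Barabanov norm. In particular, normalised Barabanov norms are uniformly equivalent to $\|\cdot\|$ on compact subsets of $\{a<b\}$.

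### A.2. The circle maps

Let $e(\varphi)=(\cos\pi\varphi,\sin\pi\varphi)$. Define an increasing homeomorphism $f_t$ of $\mathbb R$ by

$$
\cot\pi f_t(\varphi)=t-\tan\pi\varphi,\quad 0<f_t(\varphi)<1\qquad\text{for }|\varphi|<\tfrac12,
$$

together with $f_t(-\frac12)=0$ and $f_t(\varphi+1)=f_t(\varphi)+1$. Then $A_te(\varphi)$ is a positive multiple of $e(f_t(\varphi))$. Moreover $f_a\ge f_b$, with equality exactly on $\frac12+\mathbb Z$.

A *path* is a sequence $\varphi_{k+1}=f_{t_k}(\varphi_k)$ with letters $t_k\in\{a,b\}$. We write $f_\omega$ for the composition along a word $\omega$. The letter $t$ is *extremal* at $\varphi$ if $\nu(A_te(\varphi))=\varrho\,\nu(e(\varphi))$. A path is extremal if all its letters are.

The function $h(x)=\nu(x,1)$ is convex and coercive. For $|\varphi|<\frac12$ and $x=c-\tan\pi\varphi$,

$$
\nu(A_be(\varphi))-\nu(A_ae(\varphi))=\cos(\pi\varphi)\,\big(h(x+d)-h(x-d)\big).\tag{7}
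$$

The last factor is continuous and nondecreasing in $x$, and takes both signs. Its zero set $[x_-,x_+]$ corresponds to an interval $\Theta=[\vartheta,\vartheta']\subset(-\frac12,\frac12)$. Only $b$ is extremal on $(-\frac12,\vartheta)$, and only $a$ on $(\vartheta',\frac12)$. Both are extremal on $\Theta$ and at $\pm\frac12$.

Define maps $U$ and $L$, commuting with integer translations, by

$$
U=\begin{cases}f_b&\text{on }[-\frac12,\vartheta),\\ f_a&\text{on }[\vartheta,\frac12),\end{cases}
\qquad
L=\begin{cases}f_b&\text{on }[-\frac12,\vartheta'],\\ f_a&\text{on }(\vartheta',\frac12).\end{cases}
$$

Both are strictly increasing, and their orbits are extremal paths. Every extremal path satisfies $L^k(\varphi_0)\le\varphi_k\le U^k(\varphi_0)$.

Recall that an increasing map $F$ commuting with integer translations has a rotation number $\alpha_F$, with $|F^k(\varphi)-\varphi-k\alpha_F|\le1$ for all $\varphi$ and $k$. Continuity of $F$ is not required (Rhodes & Thompson, 1986).

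**Lemma A.1.** *On $\mathbb T=\mathbb R/\mathbb Z$, the set $U^n(\mathbb T)$ is a union of at most $n$ arcs, of total length at most $C\varrho^{-2n}$.*

*Proof.* The set $U(\mathbb T)$ is the complement of the gap $G=[f_b(\vartheta),f_a(\vartheta))$. Each further application of $U$ cuts at most one arc in two.

Now measure an arc by the area of the sector of the $\nu$-unit ball that it spans. If $t$ is extremal on the arc, then $\varrho^{-1}A_t$ maps this sector onto the sector of the image arc. Hence $U$ multiplies this measure by $\varrho^{-2}$. The measure is comparable to length. □

**Lemma A.2.** *There is a continuous function $\alpha(a,b)$, independent of the choice of $\nu$, such that every extremal path satisfies*

$$
|\varphi_k-\varphi_0-k\alpha|\le1.\tag{8}
$$

*If $\alpha$ is irrational, then $\vartheta=\vartheta'$. Moreover $\alpha(-b,-a)=1-\alpha(a,b)$, and $\alpha=0$ when $a\ge2$.*

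*Proof.* For (8), it suffices to show that $U$ and $L$ have the same rotation number. If $\vartheta=\vartheta'$, this follows from $L(\varphi)\le U(\varphi)<L(\varphi')$ for $\varphi<\varphi'$.

Suppose $\vartheta<\vartheta'$. For $x\in(x_-,x_+)$, the function $h$ has equal values and equal right derivatives at $x-d$ and $x+d$. It is therefore constant on $[x_--d,x_++d]$. Thus $\nu$ is linear on the open cone of directions

$$
E=(f_b(\vartheta),f_a(\vartheta')).
$$

Both $f_a$ and $f_b$ map $(\vartheta,\vartheta')$ into $E$. For a word $\omega$, the function $\nu(A_\omega v)-\varrho^{|\omega|}\nu(v)$ is convex and nonpositive on this cone. Consequently, *a word that is extremal from one point of $E$ is extremal from every point of $E$.*

By Lemma A.1, the forward images of $G$ cover almost all of $\mathbb T$. The interior of $G$ lies in $E$. Hence there is $\varphi^*\in E$ whose $U$-orbit meets $\Theta+\mathbb Z$. Let this first happen at time $n$, in $\Theta+j$. All extremal paths from $\varphi^*$ have the same angles up to time $n$.

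Take any extremal path starting in $E$, and let $\omega$ be its first $n$ letters. Then $\omega$ is extremal from $\varphi^*$, so $f_\omega(\varphi^*)\in\Theta+j$. Hence $\omega a$ and $\omega b$ are extremal from $\varphi^*$, and thus from all of $E$. Both letters are therefore extremal on the open interval $f_\omega(E)$, which must lie in $(\vartheta,\vartheta')+j$. The path is thus in $E+j$ at time $n+1$. Iterating, $U$ and $L$ both have the rational rotation number $j/(n+1)$.

Next let $\nu'$ be another Barabanov norm. The ratio $\nu'/\nu$ does not increase along a $\nu$-extremal path. If the path starts where the ratio is smallest, the ratio stays constant and the path is also $\nu'$-extremal. So $\alpha$ does not depend on the norm.

If $(a_n,b_n)\to(a,b)$, the compactness principle shows that a subsequence of extremal paths starting at $0$ converges to an extremal path. Passing to the limit in (8) proves continuity.

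For the symmetry, note that $f_{-t}(\varphi)=1-f_t(-\varphi)$. If $(\varphi_k)$ is extremal for $(a,b)$, then $(k-\varphi_k)$ is extremal for $(-b,-a)$ with the Barabanov norm $\nu(x,-y)$. Finally, if $a\ge2$ then $f_a$ and $f_b$ have fixed points, and $f_b\le U\le f_a$ gives $\alpha=0$. □

For a word with $r(A_\omega)>1$, let $e(\varphi)$ be an expanding eigenvector and set

$$
\lambda(\omega)=\frac{\log r(A_\omega)}{|\omega|},\qquad
\operatorname{rot}(\omega)=\frac{f_\omega(\varphi)-\varphi}{|\omega|}\in\frac1{|\omega|}\mathbb Z.
$$

**Lemma A.3.** *If $\lambda(\omega_n)\to\log\varrho$, then $\operatorname{rot}(\omega_n)\to\alpha$. In particular, if $\alpha$ is irrational then $r(A_\omega)<\varrho^{|\omega|}$ for every nonempty word.*

*Proof.* Define the loss of a step as

$$
\log\frac{\varrho\,\nu(e(\varphi_k))}{\nu(A_{t_k}e(\varphi_k))}\ge0.
$$

Along the periodic path of the expanding eigenvector of $A_\omega$, the mean loss is $\log\varrho-\lambda(\omega)$.

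Fix $K$. By (8) and compactness, there is $\eta>0$ such that every $K$-step path of total loss below $\eta$ has $|\varphi_K-\varphi_0-K\alpha|<2$. In the periodic path, the proportion of $K$-step windows with loss at least $\eta$ is at most $K(\log\varrho-\lambda(\omega))/\eta$. Every step moves the angle by less than $2$. Averaging over the windows gives

$$
|\operatorname{rot}(\omega)-\alpha|\le\frac2K+\frac{4K}{\eta}\big(\log\varrho-\lambda(\omega)\big).
$$

Let $n\to\infty$ and then $K\to\infty$. The last claim follows by taking a constant sequence of words. □

### A.3. Closing an orbit

We now prove (4). The points of a $U$-orbit at times $n,\dots,2n$ lie in $U^n(\mathbb T)$. By Lemma A.1, two of them are within $C\varrho^{-2n}$ in $\mathbb T$. Among the closest pairs, choose one with the smallest time lag $q\le n$, and relabel it $\varphi_0,\varphi_q$. Let the integer $p$ realise its distance $\eta=|\varphi_q-\varphi_0-p|$.

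By this choice, $\varphi_0,\dots,\varphi_{q-1}$ are distinct modulo one. Moreover, none of $\varphi_1,\dots,\varphi_{q-1}$ lies, modulo one, in the closed interval between $\varphi_0+p$ and $\varphi_q$.

On $Y=\{\varphi_0,\dots,\varphi_{q-1}\}+\mathbb Z$, modify $U$ by sending $\varphi_{q-1}+i$ to $\varphi_0+p+i$. The result is an increasing bijection of $Y$ whose $q$-th iterate is translation by $p$. It therefore shifts the increasing enumeration of $Y$ by $p$ places. It is transitive on $Y/\mathbb Z$, so $\gcd(p,q)=1$. The letter $a$ is used on a single arc, hence on a block of cyclically consecutive points. Thus the word $\omega$ read along these $q$ steps is a cyclic shift of a rotation word. Cyclic shifts preserve the spectral radius.

Put $B=(-1)^p\varrho^{-q}A_\omega$. This matrix has bounded norm. It sends the $\nu$-unit vector of angle $\varphi_0$ to the $\nu$-unit vector of angle $\varphi_q-p$. Hence $|\det(B-I)|\le C\eta$.

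Let $\mu_1,\mu_2$ be the eigenvalues of $B$, with $|\mu_1|\ge|\mu_2|$. Since $\mu_1\mu_2=\varrho^{-2q}$, we have $|\mu_2|\le1/\varrho$. Therefore

$$
|1-\mu_1|\le \frac{C\eta}{1-1/\varrho},
$$

which gives (4). All constants are locally uniform by the compactness principle. □

## B. Proofs of Theorem 4.1 and Corollary 4.2

The critical case requires the following lemma.

**Lemma B.1.** *Let $\{t^\circ,t'\}=\{a,b\}$. Suppose that $v_k=(x_k,x_{k-1})$ satisfies $v_{k+1}=A_{t_k}v_k$ and $\nu(v_k)=\varrho^k$ for all $k\ge0$, with $t_k\in[a,b]$. If $t_k\neq t'$ whenever $x_k\ne0$, then $r(A_{t^\circ})=\varrho$.*

*Proof.* Wherever $x_k=0$, replace $t_k$ by $t^\circ$. This leaves the vectors unchanged. It suffices to show that at most one $t_k$ now lies in $(a,b)$, since the sequence is then eventually equal to $t^\circ$.

Suppose that $k<l$ are consecutive such times, and put $P=A_{t^\circ}^{\,l-k-1}$. The function $(s,t)\mapsto\nu(A_tPA_sv_k)$ is separately convex on $[a,b]^2$. It attains its upper bound $\varrho^{l+1}$ at an interior point, so it is constant. This also forces $\nu(A_sv_k)=\varrho^{k+1}$ for every $s\in[a,b]$.

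A convex function that is constant on an interval attains its minimum there. Let $h_0=\min h>0$, and let $x_l(s)$ be the first coordinate of $PA_sv_k$. We obtain

$$
h_0|x_k|=\varrho^{k+1},\qquad h_0|x_l(s)|=\varrho^{l+1}\quad\text{for $s$ near }t_k.
$$

Since $x_l(s)=P_{11}(sx_k-x_{k-1})+P_{12}x_k$, it follows that $P_{11}=0$. The matrix $P$ is a linear combination of $I$ and $A_{t^\circ}$, so $P_{21}=-P_{12}$. Then $\det P=1$ gives $|P_{12}|=1$. Hence $|x_l|=|x_k|$, contradicting $\varrho>1$. □

*Proof of Theorem 4.1.* By the Schur–Cohn test, (5) says that $r(M_0)<1$. Given (5), condition (6) says that $r(M_\omega)\le1$ for every rotation word.

**Necessity.** Let the pre-activation tend to $+\infty$ through constant inputs. For fixed $k$, the difference of two trajectories tends to $M_0^k$ applied to their initial difference. The ESP therefore forces $M_0^k\to0$, which is (5).

Now assume (5), and suppose $r(M_\omega)>1$. Replace the zeros of $\omega$ by a small positive number, so that the resulting slopes $s_k\in(0,1]$ still give spectral radius above one. Choose a periodic sequence $\xi_k$ with $\tanh'(\xi_k)=s_k$. By (5), the linear part of (2) with forcing $\tau^2\tanh\xi_k$ has a periodic solution.

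Since $\mathbf V\ne0$, some periodic input makes the pre-activation along this solution equal to $\xi_k$. The resulting periodic orbit of (2) has a multiplier outside the unit circle, so it is not Lyapunov stable. But the ESP, together with continuous dependence over finite times, implies Lyapunov stability.

**Sufficiency.** The case $w=0$ is immediate, so let $w\ne0$. A secant of $\tanh$ over an interval of length $\ell>0$ has slope at most $2\tanh(\ell/2)/\ell$. Hence

$$
|\Delta_k|\ge\eta>0\quad\Longrightarrow\quad s_k\le\bar s(\eta)<1.\tag{9}
$$

CASE 1: $-1<m\le0$. We use only $|\kappa(1)|\le1+m$. This is (6) for the word $1$, and is the replacement inequality in the statement. Put $D_k=|\Delta_k|+|m||\Delta_{k-1}|$. By (3) and the convexity of $|\kappa|$,

$$
D_{k+1}\le D_k-(1-s_k)\big(1+m-|\kappa(0)|\big)|\Delta_k|.
$$

While $D_k\ge\eta$, one of $|\Delta_k|$ and $|\Delta_{k-1}|$ is at least $\eta/2$. By (5) and (9), $D_k$ then drops by a fixed amount every two steps. Thus $D_k\to0$, uniformly over inputs and over bounded sets of initial states.

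CASE 2: $0<m<1$. Proposition 3.2 and (6) give $\sqrt m\,\varrho\le1$. The vectors $g_k=(\Delta_k,\sqrt m\,\Delta_{k-1})$ satisfy $g_{k+1}=\sqrt m\,A_{t_k}g_k$, with $t_k=\kappa(s_k)/\sqrt m$. So $\nu(g_k)$ is nonincreasing.

If the ESP fails, there are $K,\eta>0$ and, for each $n$, a pair of trajectories with $\nu(g_0)\le K$ and $\nu(g_{n^2})\ge\eta$. On some block of $n$ consecutive steps, $\nu(g_k)$ drops by at most $K/n$. Shift these blocks to time zero and take a subsequential limit. We obtain an infinite solution on which $\nu(g_k)$ is a positive constant. This forces $\sqrt m\,\varrho=1$.

By (9), the limit has $t_k\ne\kappa(1)/\sqrt m$ whenever the first coordinate of $g_k$ is nonzero. Lemma B.1, applied to a multiple of $\varrho^kg_k$, gives $r(M_0)=1$. This contradicts (5). □

*Proof of Corollary 4.2.* Order the units so that $\mathbf W$ is lower triangular. Suppose the network has the ESP, and start two trajectories that agree on the units before $i$. Unit $i$ receives the same drive in both. Since row $i$ of $\mathbf V$ is nonzero, the input can be chosen step by step to make this drive any prescribed sequence. So unit $i$ has the ESP on its own, and Theorem 4.1 applies.

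Conversely, suppose every unit satisfies (5) and (6). By (5) and the boundedness of $\tanh$, trajectories from a bounded set remain in a bounded set. Let $\delta_K$ be the ESP sequence of unit $i$ for this larger set.

Assume inductively that the differences in the earlier units tend to zero uniformly. Then so does the difference $\eta_k$ between the two drives of unit $i$. By Lipschitz continuity, the difference in unit $i$ at time $k\ge K$ is at most $\delta_K+C_K\max_{k-K\le l\le k}|\eta_l|$. Let $k\to\infty$ and then $K\to\infty$. □

## C. Proof of Theorem 4.3

The main step is a rigidity property of the rotation number.

**Lemma C.1.** *Let $s\mapsto(a(s),b(s))$ be a real-analytic curve in $\{a<b\}$ along which $\varrho$ is constant. Then $\alpha$ is constant along the curve.*

*Proof.* Write $\varrho\equiv R>1$. It suffices to prove that $\alpha$ is constant near $s=0$. We write $A_\omega(z)$ for the product at a complex parameter $z$ near zero.

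**Step 1: nearly optimal words stay hyperbolic on a fixed disc.** This is a simple form of the avalanche principle of Goldstein & Schlag (2001).

By the compactness principle, there is $K\ge1$ with $\|A_v(s)\|\le KR^{|v|}$ for all words $v$ and all real $s$ near zero. Set $\zeta=1/(16K^3)$, and choose an integer $\ell$ with $R^{2\ell}\ge2K/\zeta^3$.

After rescaling the parameter, we may assume that this norm bound holds on $J=[-1,1]$ and that the curve is holomorphic on $|z|\le10$. We may also assume that $R^{-|v|}A_v(z)$ varies by at most $1/(4K^2)$ on this disc whenever $|v|\in\{\ell,2\ell\}$.

Call $\omega$ *good* if, for some $s\in J$,

$$
r(A_\omega(s))\ge2^{-1/(2\ell+1)}R^{|\omega|}.
$$

Every block $v$ of length $2\ell$ in $\omega\omega\cdots$ occurs in $\omega^{2\ell+1}$. Submultiplicativity then gives $\|A_v(s)\|\ge R^{2\ell}/(2K^2)$.

Cut $\omega\omega\cdots$ into consecutive blocks $v_0,v_1,\dots$ of length $\ell$. For any $|z|\le10$, the matrices $B_i=R^{-\ell}A_{v_i}(z)$ satisfy

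$$
\|B_i\|\le2K,\qquad\|B_{i+1}B_i\|\ge4K\zeta,\qquad\det B_i=R^{-2\ell}.
$$

Choose a unit vector $y$ with $\|B_{i+1}B_iy\|\ge4K\zeta$. Then $\|B_iy\|\ge2\zeta$, and $y'=B_iy/\|B_iy\|$ satisfies $\|B_{i+1}y'\|\ge2\zeta$.

Let $x$ be any unit vector with $\|B_ix\|\ge\zeta$, and put $x'=B_ix/\|B_ix\|$. Then $|\det(x',y')|\le R^{-2\ell}/(2\zeta^2)$. Up to a phase, two unit vectors of $\mathbb C^2$ are within $\sqrt2$ times the modulus of their determinant. Hence

$$
\|B_{i+1}x'\|\ge2\zeta-2KR^{-2\ell}/\zeta^2\ge\zeta.
$$

By induction, $\|B_{n-1}\cdots B_0\|\ge\zeta^n$. Since $\zeta R^\ell>1$, we conclude that $r(A_\omega(z))>1$ on the whole disc.

The determinant of $A_\omega(z)$ is one, so its dominant eigenvalue $\mu_\omega(z)$ is simple and holomorphic. It is real for real $z$. Define

$$
g_\omega(z)=\log R-|\omega|^{-1}\log(\pm\mu_\omega(z)),
$$

with the sign and branch chosen so that $g_\omega$ is real on $J$. Its real part is bounded independently of $\omega$. The Borel–Carathéodory inequality gives a constant $C_1$ with $|g_\omega|\le C_1$ on $|z|\le9$, for every good word. Also, $\operatorname{rot}(\omega)$ is continuous on $J$ and takes values in a discrete set, so it is constant there.

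**Step 2: one word is nearly optimal on all of $J$.** Fix $k\ge2$, let $n$ be large, and place $2kn^3$ equally spaced points across $J$. At each of them, Proposition 3.2 supplies a good rotation word of length at most $n$ with $0\le g_\omega\le C_2R^{-2n}$. There are at most $2n^3$ candidates, so one word $\omega$ serves at least $k$ of the points.

Interpolate $g_\omega$ at these $k$ points, which are at least $1/(kn^3)$ apart. Bound the interpolating polynomial by Lagrange's formula, and the remainder by Hermite's integral over $|z|=9$. This gives

$$
\sup_J|g_\omega|\le k(2kn^3)^{k-1}C_2R^{-2n}+2C_14^{-k}.
$$

Letting $n\to\infty$ and then $k\to\infty$, we obtain good words $\omega_i$ with $\sup_J|g_{\omega_i}|\to0$. By Lemma A.3, $\operatorname{rot}(\omega_i)\to\alpha(a(s),b(s))$ for every $s\in J$. The left side does not depend on $s$. □

*Proof of Theorem 4.3.* Put $R=m^{-1/2}$ and $D=R+1/R>2$. The affine coordinates $(a,b)=(\kappa(1),\kappa(0))/\sqrt m$ identify $\mathcal Q$ with

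$$
\{a<b,\ \ (m-1)/\sqrt m<b<D\}.
$$

Condition (5) holds throughout $\mathcal Q$. By Theorem 4.1 and Proposition 3.2, $\mathcal S=\mathcal Q\cap\{\varrho\le R\}$. Thus $\varrho=R$ on the boundary of $\mathcal S$ in $\mathcal Q$.

For $0\le c<D$, let $d(c)$ be the largest $d$ with $\varrho(c-d,c+d)\le R$. We have $r(A_c)<R$, and $r(A_t)>R$ for $t>D$. Therefore $0<d(c)\le D-c$. Since $\varrho(a,b)$ is monotone under inclusion of the intervals $[a,b]$, the function $d$ is $1$-Lipschitz. So $c\mapsto(c-d(c),c+d(c))$ is a continuous curve in the boundary of $\{\varrho\le R\}$.

By Lemma A.2, $\alpha=1/2$ at $c=0$, and $\alpha=0$ for $c$ near $D$. Hence $\alpha$ takes every value in $(0,1/2)$ on this curve. At any such point, $0<b\le D$. Equality is impossible, since the one-letter word $b$ would then have $\lambda=\log\varrho$ and $\operatorname{rot}=0$, contradicting Lemma A.3. These points therefore lie in $\mathcal Q$.

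Thus $\alpha$ takes uncountably many values on the boundary of $\mathcal S$ in $\mathcal Q$. By Lemma C.1, it is constant on each analytic arc of that boundary. This proves part 1.

For part 2, choose one of these points with $\alpha$ irrational. By Lemma A.3, every binary word satisfies $|\operatorname{tr}M_\omega|<1+m^{|\omega|}$. The finitely many inequalities with $|\omega|\le n$ persist on a neighbourhood, which meets the open set $\{\varrho>R\}$. The trace is affine in each slope, so these inequalities extend to all slope sequences in $[0,1]$ of length at most $n$. The Schur–Cohn test concludes the proof. □

## D. Proof of Corollary 4.4

Put $m_i=1-\tau\varepsilon_i$ and $\kappa_i=1+m_i-\tau^2\gamma_i$. Differences of trajectories evolve under the matrices

$$
\begin{bmatrix}\operatorname{diag}(\kappa_i)+\tau^2\mathbf S\mathbf W&-\operatorname{diag}(m_i)\\ \mathbf I&\mathbf 0\end{bmatrix},\qquad \mathbf S\text{ diagonal with entries in }[0,1].
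$$

Their joint spectral radius $\Lambda$ is continuous on $\Omega$. If $\Lambda<1$, the ESP holds. If $\Lambda>1$, some product has spectral radius above one. Since $\mathbf V$ has rank $N$, the construction in Appendix B then gives an unstable periodic response, and the ESP fails.

Replacing $(\kappa_i,\mathbf W,m_i)$ by $(\zeta\kappa_i,\zeta\mathbf W,\zeta^2m_i)$ multiplies these matrices by $\zeta$, up to a common conjugation. For $\zeta$ near one, the parameters stay in $\Omega$. Hence $\{\Lambda\le1\}$ is the closure of $\{\Lambda<1\}$ in $\Omega$.

Suppose a closed-form set $X$ agrees almost everywhere with the ESP set. Its interior cannot meet the open set $\{\Lambda>1\}$. Since $\partial X$ is nowhere dense, every nonempty open subset of $\{\Lambda<1\}$ contains a ball that lies inside $X$ or is disjoint from $X$. The second alternative is excluded. So the closure of the interior of $X$ in $\Omega$ equals $\{\Lambda\le1\}$, which is therefore a closed-form set.

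Now restrict to identical units with fixed damping and $\mathbf W=w\mathbf I$, where $w<0$. On this slice $\Lambda=\sqrt m\,\varrho$. Thus $\mathcal S$ would be a closed-form set, contradicting Theorem 4.3. □

## E. Proof of Theorem 5.1

We identify the letter $a$ with $1$ and the letter $b$ with $0$.

**Lemma E.1.** *If $\alpha(a,b)$ is irrational, there is $\beta(a,b)\in[0,1]$ such that the $(\alpha,\beta)$-coding is the unique maximising law for $\{A_a,A_b\}$. Along every extremal path,*

$$
\Big|\tfrac1n\#\{k<n:t_k=a\}-\beta\Big|\le\eta_n,\tag{10}
$$

*where $\eta_n\to0$ depends only on $\alpha$.*

*Proof.* By Lemma A.2, $\vartheta=\vartheta'$. Following Poincaré's classical construction, put

$$
H(\varphi)=\limsup_{n\to\infty}\big(U^n(\varphi)-n\alpha\big).
$$

This function is nondecreasing, with $H(\varphi+1)=H(\varphi)+1$ and $H\circ U=H+\alpha$. Its range is dense, so it is continuous. Taking the left limit at $\vartheta$ gives $H\circ L=H+\alpha$ as well. Thus $H$ advances by $\alpha$ at every step of an extremal path.

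Set $\beta=H(\frac12)-H(\vartheta)$ and $\theta=H(\varphi_0)-H(\vartheta)$. The letter $t_k$ is $a$ when $\{\theta+k\alpha\}\in(0,\beta)$, and $b$ when $\{\theta+k\alpha\}\in(\beta,1)$. This determines all but at most two letters. By Weyl's equidistribution theorem, which is uniform over arcs, every extremal path satisfies (10) and has the block frequencies of the coding.

In particular, every block of positive probability occurs in an extremal path. The coding therefore has exponent $\log\varrho$, and is maximising.

Conversely, take an ergodic maximising law, extended to two-sided sequences. Its exponent is $\log\varrho>0$. Oseledets' theorem provides an equivariant line along which vectors grow at this rate. The losses along this line, as defined in Lemma A.3, are stationary and nonnegative, and have time average zero. They therefore vanish almost surely. So almost every sequence labels an extremal path, and the law equals the coding. Ergodic decomposition gives uniqueness. □

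Let $\alpha_0,\beta_0$ be the values prescribed in Theorem 5.1, and put $Z=\{(c,d):d>0,\ \alpha=\alpha_0\}$. By the compactness principle, extremal paths at convergent parameters have subsequences converging to extremal paths. The bound (10) is uniform on $Z$, so $\beta$ is continuous on $Z$.

**Lemma E.2.** *On $Z$ we have $\beta=\alpha_0$ when $d=1$. Moreover, $\beta\to1/2$ on $Z$ as $d\to0$, uniformly for $|c|\le3$.*

*Proof.* Let $d=1$, and rescale the norm so that $\nu(1,0)=1$. The Barabanov identity gives $\nu(0,1)=1/\varrho<1$, so $|h(x)-|x||<1$ for all $x$. At the zero $x$ of the last factor in (7),

$$
2\min(|x|,1)=\big||x+1|-|x-1|\big|<2.
$$

Thus $x-1<0<x+1$, which means $f_b(\vartheta)<\frac12<f_a(\vartheta)$. Along a $U$-orbit, $\lfloor\varphi_k+\frac12\rfloor$ therefore increases by one when $a$ is used, and stays fixed when $b$ is used. Hence $\beta=\alpha_0$.

Now let $(c_n,d_n)\in Z$ tend to $(c,0)$. Extremal paths from a fixed angle converge to an orbit of $f_c$. By (8), $f_c$ has rotation number $\alpha_0$. So $|c|<2$, and $A_c$ is an irrational rotation with respect to its invariant form $Q(x,y)=x^2-cxy+y^2$.

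Any limit of the normalised Barabanov norms is a nonzero seminorm that $A_c$ multiplies by a constant at least one. The powers of $A_c$ are bounded, so this constant is one. The seminorm is then invariant under an irrational rotation, and must be a positive multiple of $\sqrt Q$.

The limit of the convex functions $h_n$ thus has the unique minimiser $c/2$. The zero of $h_n(x+d_n)-h_n(x-d_n)$ lies within $d_n$ of a minimiser of $h_n$, so it tends to $c/2$. It follows that $\vartheta_n\to\vartheta_\infty$, where $\tan\pi\vartheta_\infty=c/2$.

The vectors $(1,c/2)$ and $(0,1)$ are $Q$-orthogonal. Orbits of $f_c$ therefore visit $[\vartheta_\infty,\frac12]+\mathbb Z$ with frequency $1/2$. Choose an orbit that avoids both endpoints. Over any fixed number of steps, the approximating extremal paths eventually use $a$ exactly at these visits. By (10), $\beta(c_n,d_n)\to1/2$. □

*Proof of Theorem 5.1.* Fix $0<\eta<|\beta_0-\frac12|$. By Lemma E.2, choose $d_0\in(0,1)$ such that $|\beta-\frac12|\le\eta$ at all points of $Z$ with $d=d_0$ and $|c|\le3$. Consider the rectangle $[-3,3]\times[d_0,1]$. By Lemma A.2, $\alpha=1$ on its left side and $\alpha=0$ on its right side.

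We extend $\beta$ continuously from the part of $Z$ inside the rectangle, using Tietze's theorem. First extend it to the bottom side with values in $[\frac12-\eta,\frac12+\eta]$, and to the top side by the constant $\alpha_0$. Then extend it to the whole rectangle.

Now $\alpha-\alpha_0$ has opposite signs on the vertical sides, and $\beta-\beta_0$ has opposite signs on the horizontal sides. The Poincaré–Miranda theorem gives a common zero, which lies in $Z$. By Lemma E.1, the corresponding pair $\{A_a,A_b\}$ has the $(\alpha_0,\beta_0)$-coding as its unique maximising law.

Finally, put $m=\varrho(a,b)^{-2}\in(0,1)$ and

$$
\varepsilon=\frac{1-m}{\tau},\qquad
\gamma=\frac{1+m-\sqrt m\,b}{\tau^2},\qquad
w=\frac{\sqrt m\,(a-b)}{\tau^2}.
$$

Then $M_0$ and $M_1$ are simultaneously conjugate to $\sqrt m\,A_b$ and $\sqrt m\,A_a$, and $\sqrt m\,\varrho=1$. This gives (6). Lemma A.3 gives $r(A_b)<\varrho$, which is (5). By Theorem 4.1, the oscillator has the ESP. □
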